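\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\de}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title[Sparse reciprocal diffusions]{Estimation of sparse reciprocal diffusions under arbitrarily correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Strong correlation between coordinates is a central obstacle to variable selection for multivariate diffusions. The available error bounds deteriorate polynomially with the condition number $\kappa$ of the noise covariance. We show that this cost is at most logarithmic when the interactions are reciprocal, as in symmetric linear systems and Hopfield networks.

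For such processes, possibly nonlinear and non-ergodic, an $s$-sparse drift parameter in $\R^p$ can be estimated from discrete observations with squared error of order $s\log(pd\kappa T)/T$, where $d$ is the dimension and $T$ the time horizon. The noise covariance is unknown and unstructured, and no eigenvalue condition on the data is assumed. For Ornstein--Uhlenbeck processes the number of observations also depends only logarithmically on $\kappa$, and the minimax rate for polynomially large $\kappa$ equals the rate under independent noise. For bounded-degree networks with groups of arbitrarily correlated variables, a polynomial-time procedure selects the exact graph from a horizon of order $\log(d\kappa)$. Without reciprocity, a horizon of order $\kappa$ is necessary already in dimension three.

The main tool is an exponential lower bound for the observed information whose constants depend neither on the diffusion matrix nor on the dimension.
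\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Sparse estimation for a $d$-dimensional diffusion process
\begin{equation}\label{eq:sde}
\de X_t=b(X_t,\alpha_0)\,\de t+\sigma\,\de W_t,\qquad X_0=x_0,
\end{equation}
aims at learning from one trajectory which coordinates act on which. When the dimension $p$ of $\alpha_0$ is fixed, LASSO and bridge-type estimators have the oracle properties \cite{DI12,DI21}. When $p$ is large and $\alpha_0$ has $s$ non-zero entries, the benchmark for the squared error over a horizon $T$ is $s\log p/T$; see \cite{GM,CMP20,CMP22,DS24} for continuous records and \cite{APP,DJ} for discrete ones. Support recovery is studied in \cite{BIM,MPP}.

De Gregorio, Frisardi, Iafrate and Iacus \cite{DFII} addressed a difficulty that this theory leaves open, namely strongly correlated coordinates. They adapted the Elastic-Net of \cite{ZZ} to diffusions and found in simulations that it selects correlated regressors more reliably than the LASSO. Their high-probability bounds assume that the observed information is bounded below, and this is the very property that correlation threatens. The high-dimensional results above likewise take $\Sigma:=\sigma\sigma^\top$ to be the identity or involve extreme eigenvalues of the stationary covariance. For instance, let $\Sigma$ have norm one and condition number $\kappa$, and let the drift be $-x$. Then the bound in \cite[Corollary 3.3]{DJ} carries a factor of order $\kappa^2$, and it needs $T$ at least of order $d$.

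This paper asks how much observation time correlation really costs. In the stochastic regression model of \cite{DFII}, where the regressors act on the response but not conversely, every method needs $T\gtrsim\kappa$. We prove that the cost falls to at most $\log\kappa$ when the interactions are \emph{reciprocal}.

The reason can be seen at the drift $-x$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$, the stationary Fisher information per unit time for a perturbation $x\mapsto Hx$ is
\[
\frac12\sum_{i,j}H_{ij}^2\,\frac{\lambda_j}{\lambda_i}.
\]
A single term can be as small as $H_{ij}^2/(2\kappa)$. If $H$ is symmetric, however, the terms come in pairs, and $\lambda_j/\lambda_i+\lambda_i/\lambda_j\ge2$. A direction with little noise is poorly explored, but the drift along it is measured precisely, and reciprocity lets the second effect pay for the first.

Theorem \ref{thm:info} turns this computation into an exponential inequality along the trajectory of any diffusion with a Lipschitz $C^1$ drift and constant $\sigma$. It needs no stationarity or mixing. Its failure probability is small enough for a union bound over all sparse models even when $s$ is much larger than $T$. We draw three consequences.
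\begin{itemize}
\item For nonlinear reciprocal drifts and unknown $\Sigma$, a constrained quasi-likelihood estimator has squared error of order $s\log(pd\kappa T)/T$. An adaptive Elastic-Net started from it makes $o(s)$ selection errors once $T\gg\log(pd\kappa)$ (Theorem \ref{thm:main} and Corollary \ref{cor:enet}).
\item For symmetric Ornstein--Uhlenbeck processes, about $d\log(d\kappa)$ observations suffice, and polynomially large $\kappa$ does not change the minimax rate (Theorems \ref{thm:ou} and \ref{thm:lower}).
\item For networks of bounded degree whose variables are arbitrarily correlated within groups of bounded size, the exact graph is found in polynomial time from a horizon of order $\log(d\kappa)$ (Theorem \ref{thm:groups}).
\end{itemize}

The closest use of symmetry that we know is due to Vu, Lokhov and Vuffray \cite{VLV}. They estimate every entry of a stable symmetric linear system from $O(\log d)$ steps, without sparsity, through a moment identity for isotropic noise. Linear networks with correlated noise are treated in \cite{SRSM}, under a restriction on the off-diagonal noise covariances. Tsiamis and Pappas \cite{TP} showed that general linear systems with degenerate noise can be exponentially hard to identify. Two-cycles play the opposite role in \cite{SD}, where their absence is used to identify a drift from the stationary density. Our proof uses a finite-dimensional case of Ramer's formula for anticipating Gaussian shifts \cite{Ramer}. Arguing block by block in order to avoid mixing goes back at least to \cite{SMTJR}. The choice of a shift that rotates two time modes of the noise, and the resulting inequality, are new to our knowledge.

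Section \ref{sec:def} describes the model and the estimator. Section \ref{sec:prop} states the information inequality and the main bound. Section \ref{sec:ou} deals with linear drifts and lower bounds, and Section \ref{sec:groups} with exact selection. Proofs are deferred to Section \ref{sec:proofs}.

\section{Definition of the estimator for discretely observed reciprocal diffusions}\label{sec:def}

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms, and $|x|_\Omega^2=x^\top\Omega x$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms, and $\preceq$ is the semidefinite order. The Jacobian of a vector field $v$ in the state variable is $\nabla v$. The letters $C,c,C_0,c_0$ denote positive absolute constants. Throughout, $\delta\in(0,1/2]$ and $L,M,\kappa\ge1$.

In \eqref{eq:sde}, $W$ is a $d$-dimensional $(\mathcal F_t)$-Brownian motion and $\sigma$ is an unknown constant invertible matrix. The drift is
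\[
b(x,\alpha)=\phi_0(x)+v_\alpha(x),\qquad v_\alpha:=\sum_{j=1}^p\alpha_j\phi_j,
\]
with known $C^1$ vector fields $\phi_j$, and $\alpha_0$ belongs to a known compact set $\Theta\subset\R^p$. We observe $X$ at the times $t_i=i\Delta$, $0\le i\le2n$, and we suppose $T:=n\Delta\ge1$. We use the following assumptions.
\begin{itemize}
\item[A1.] (Sparsity and smoothness) Every $\alpha\in\Theta$ has at most $s$ non-zero entries, where $1\le s\le p$, and satisfies $|\alpha|^2\le Md$ and $\sup_x\|\nabla b(x,\alpha)\|\le L$.
\item[A2.] (Noise) $\kappa^{-1}I\preceq\Sigma\preceq I$.
\item[A3.] (Moments) $\E|b(X_t,\alpha_0)|^2\le Md$ and $\E|\phi_j(X_t)|^2\le Md$ for $t\le2T$ and $1\le j\le p$.
\item[A4.] (Reciprocity) There are $\gamma\in(0,1]$ and $r\in(0,\infty]$ such that, for all $h\in\Theta-\alpha_0$ and all $x,y$ with $|x-y|_\infty\le r$,
\[
\|\nabla v_h(x)\|_F\le|h|,\qquad \tr\big(\nabla v_h(x)\nabla v_h(y)\big)\ge\gamma|h|^2.
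\]
\end{itemize}
The trace in A4 has no transpose: it multiplies the effect of coordinate $j$ on coordinate $i$ by the effect of $i$ on $j$. The assumption concerns only the form of the drift. It involves neither $\Sigma$ nor the law of $X$.

\begin{remark}[Networks]\label{rem:net}
Consider the Hopfield-type drift
\begin{equation}\label{eq:net}
b(x,A)=\phi_0(x)+Af(x),\qquad A=A^\top,
\end{equation}
where a $C^1$ function $f$ with $\sqrt\gamma\le f'\le1$ acts coordinatewise. Let $\alpha$ be the coordinates of $A$ in the standard orthonormal basis of the symmetric matrices. For $v(x)=Hf(x)$ with $H$ symmetric,
\begin{equation}\label{eq:nettrace}
\tr\big(\nabla v(x)\nabla v(y)\big)=\sum_{i,j}H_{ij}H_{ji}f'(x_j)f'(y_i)\ge\gamma\|H\|_F^2 .
\end{equation}
So A4 holds with $r=\infty$. The known part $\phi_0$ need not have any symmetry. Even for $\phi_0=0$ and $f(x)=x$, the process is in general not reversible, because $A$ and $\Sigma$ need not commute.
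\end{remark}

\begin{remark}[Gradient systems]\label{rem:grad}
Let $\phi_1,\dots,\phi_p$ be gradients, so that $\nabla v_h$ is symmetric. Suppose that $2\gamma|h|^2\le\|\nabla v_h(x)\|_F^2\le|h|^2$ and $\|\nabla v_h(x)-\nabla v_h(y)\|_F\le L_1|h|\,|x-y|_\infty$. For symmetric matrices, $2\tr(HH')=\|H\|_F^2+\|H'\|_F^2-\|H-H'\|_F^2$. Hence A4 holds with $r=\sqrt{2\gamma}/L_1$.
\end{remark}

We estimate $\Sigma$ from the first half of the sample and minimize the Euler contrast on the second half:
\begin{align}
\hat\Sigma&:=\frac1T\sum_{i=0}^{n-1}(X_{t_{i+1}}-X_{t_i})(X_{t_{i+1}}-X_{t_i})^\top,\label{eq:sigmahat}\\
\tilde\alpha&\in\arg\min_{\alpha\in\Theta}\sum_{i=n}^{2n-1}\big|X_{t_{i+1}}-X_{t_i}-\Delta\, b(X_{t_i},\alpha)\big|^2_{\hat\Sigma^{-1}}.\label{eq:est}
\end{align}
If $\hat\Sigma$ is singular, all estimators are defined arbitrarily. The sampling scheme is a quantitative form of the usual condition $n\Delta^2\to0$. With $C_0$ large enough and $c_0$ small enough, it reads
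\begin{equation}\label{eq:sampling}
n\ge C_0\big(d+\log(1/\delta)\big),\qquad n\Delta^2\le\frac{c_0\,\delta}{\kappa L^2Md}.
\end{equation}
For any given horizon, \eqref{eq:sampling} holds once the sampling frequency is high enough.

\section{Information inequality and non-asymptotic bounds}\label{sec:prop}

We state the inequality for a diffusion and for its Euler scheme at once. Let
\begin{equation}\label{eq:general}
X_t=X_0+\int_0^tb(X_{\pi(u)})\,\de u+\sigma W_t,
\end{equation}
where $X_0$ is $\mathcal F_0$-measurable and either $\pi(u)=u$ or $\pi(u)=\Delta\lfloor u/\Delta\rfloor$. The observed information in the direction of a vector field $v$ is
\[
\cE(v):=\Delta\sum_{i=0}^{n-1}|\sigma^{-1}v(X_{t_i})|^2 .
\]
Call $\tau$ a \emph{window} if $\tau=m\Delta\le T/2$ for an even integer $m\ge2$. Put $J=\lfloor T/(2\tau)\rfloor$ and $w_i=4\min(i,m-i)/m^2$ for $0\le i<m$. These weights sum to one. For the blocks $l=0,\dots,J-1$ and their halves $a=1,2$, define
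\[
H_{l,a}:=\sum_{i=0}^{m-1}w_i\nabla v(X_{(2l+a-1)\tau+i\Delta}),\qquad
N_l:=\frac1{2m}\sum_{i=0}^{2m-1}\|\nabla v(X_{2l\tau+i\Delta})\|_F^2 .
\]
The empirical reciprocity of $v$ is
\[
\cR(v):=\frac1J\sum_{l=0}^{J-1}\big\{\tr(H_{l,1}H_{l,2})-72L\tau N_l\big\}.
\]

\begin{theorem}[Information inequality]\label{thm:info}
Let $X$ satisfy \eqref{eq:general} with any invertible $\sigma$. Let $b$ and $v$ be $C^1$ vector fields with $\sup\|\nabla b\|\le L$ and $\sup\|\nabla v\|\le2L$, and let $\tau\le1/(16L)$ be a window. Then
\begin{equation}\label{eq:info}
\E\exp\Big(\frac{J\tau^2}{16}\,\cR(v)-\frac12\,\cE(v)\Big)\le1 .
\end{equation}
Consequently, for $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:info2}
\cR(v)\le\frac{32}{\tau T}\big(\cE(v)+2x\big).
\end{equation}
\end{theorem}

Under A4 with $r=\infty$ and $\tau\asymp\gamma/L$, this says that $\cE(v_h)\gtrsim\gamma^2T|h|^2/L$, outside an event whose probability is exponentially small in that same quantity. Since $|h|^2$ can be of order $d$, the exponent can be of order $dT$. This is what permits $s\gg T$ in the next theorem.

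We return to the model of Section \ref{sec:def}. Put
\[
\Lambda:=\log(pd\kappa MT/\delta),
\]
and let $O_\tau$ be the event that $|X_{t_i}-X_{t_j}|_\infty\le r$ whenever $n\le i,j<2n$ and $|t_i-t_j|\le2\tau$.

\begin{theorem}[Non-asymptotic bound]\label{thm:main}
Assume A1--A4 and \eqref{eq:sampling}. If $r=\infty$ and $\Delta\le\gamma/(288L)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\tilde\alpha-\alpha_0|^2\le C\,\frac{L}{\gamma^2}\,\frac{s\Lambda}{T}.
\end{equation}
For general $r$ and any window $\tau\le\gamma/(144L)$, we have $|\tilde\alpha-\alpha_0|^2\le Cs\Lambda/(\gamma\tau T)$ with probability at least $1-\delta-P(O_\tau^c)$.
\end{theorem}

\begin{remark}
Suppose $r<\infty$ and $\sup_{t\le2T}|b(X_t,\alpha_0)|_\infty\le b_*$ with probability at least $1-\delta$. For $\tau\le r/(4b_*)$, a Gaussian union bound gives $P(O_\tau^c)\le\delta+2dn^2e^{-r^2/(16\tau)}$. For bounded $b_*$ and small $\Delta$, the gradient systems of Remark \ref{rem:grad} therefore cost one further factor $\log(dn/\delta)$.
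\end{remark}

To select variables we use the adaptive Elastic-Net of \cite{DFII}, with $\tilde\alpha$ as initial estimator and the identity as weight matrix:
\[
\hat\alpha:=\arg\min_{\alpha\in\R^p}\Big\{|\alpha-\tilde\alpha|^2+\lambda_1\sum_{j=1}^p\frac{|\alpha_j|}{|\tilde\alpha_j|}+\lambda_2|\alpha|^2\Big\},
\]
where $\hat\alpha_j=0$ if $\tilde\alpha_j=0$.

\begin{corollary}[Selection]\label{cor:enet}
Suppose that the non-zero entries of $\alpha_0$ have absolute value at least $a>0$. Take $\lambda_1=a^2/2$ and any $\lambda_2\ge0$. On the event \eqref{eq:main},
\[
\frac1s\,\#\{j:\sgn\hat\alpha_j\ne\sgn\alpha_{0,j}\}\le\frac{CL\Lambda}{a^2\gamma^2T}.
\]
\end{corollary}

Thus, for fixed $a,\gamma,L,M$ and whatever the correlation structure, the proportion of errors vanishes when $T\gg\log(pd\kappa)$. There are no errors at all once $T>CLs\Lambda/(a\gamma)^2$.

\begin{remark}
Three limitations should be noted. The diffusion matrix is constant. Problem \eqref{eq:est} is convex when $s=p$ and $\Theta$ is convex, but in general it is a search over supports; Section \ref{sec:groups} gives a polynomial-time method under more structure. Finally, $\log\kappa$ enters through covering numbers, and we do not know whether it can be removed.
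\end{remark}

\section{Ornstein--Uhlenbeck processes and optimality}\label{sec:ou}

Condition \eqref{eq:sampling} makes the sampling frequency polynomial in $\kappa$, because of the Euler approximation. For linear drifts the transition law is explicit and this dependence disappears as well. Let
\begin{equation}\label{eq:ou}
\de X_t=A_0X_t\,\de t+\sigma\,\de W_t,\qquad |x_0|^2\le Md,
\end{equation}
where $A_0$ belongs to the set $\mathcal A_s$ of symmetric matrices $A$ with at most $s\ge1$ non-zero entries and $-LI\preceq A\preceq0$. Zero eigenvalues are allowed, so $X$ need not be ergodic.

Let $\mathbf X$ and $\mathbf Y$ be the $d\times n$ matrices with columns $X_{t_i}$ and $X_{t_{i+1}}-X_{t_i}$, $0\le i<n$. We replace $\hat\Sigma$ by a residual covariance from ridge regression, for which a bound $\kappa$ in A2 must be known:
\[
\check\Sigma:=\frac1T\,\mathbf Y(I+\kappa\mathbf X^\top\mathbf X)^{-1}\mathbf Y^\top,\qquad
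\check A\in\arg\min_{A\in\mathcal A_s}\sum_{i=n}^{2n-1}\big|X_{t_{i+1}}-e^{\Delta A}X_{t_i}\big|^2_{\check\Sigma^{-1}} .
\]

\begin{theorem}[Linear drift]\label{thm:ou}
In the model \eqref{eq:ou}, assume A2 and put $\Lambda_1=\log(d\kappa Mn/\delta)$. If $\Delta\le1/(288L)$ and $n\ge C_0d\Lambda_1$, then with probability at least $1-\delta$,
\[
\|\check A-A_0\|_F^2\le C\,\frac{Ls\Lambda_1}{T}.
\]
\end{theorem}

The next result shows that this rate is optimal and that reciprocity cannot be dropped.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that the process starts at zero, that it is observed continuously on $[0,2T]$, and that $\Sigma$ is known.
\begin{itemize}
\item[(i)] In \eqref{eq:ou} let $\Sigma=I$, $d=2kq$ with integers $k\ge1$ and $q\ge500$, $s=(k+1)d$ and $T\ge k^2\log q/L$. Every estimator $\hat A$ satisfies
\[
\sup_{A\in\mathcal A_s}P_A\Big(\|\hat A-A\|_F^2\ge c\,\frac{Ls\log q}{T}\Big)\ge\frac12 .
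\]
\item[(ii)] Consider the stochastic regression model
\begin{equation}\label{eq:reg}
\de Y_t=(\alpha_1X^1_t+\alpha_2X^2_t-Y_t)\,\de t+\de B^0_t,\qquad \de X^j_t=-X^j_t\,\de t+\de B^j_t,\quad j=1,2 .
\end{equation}
Here $B^1,B^2$ are standard Brownian motions with correlation $\rho\in[0,1)$, and $B^0$ is an independent one, so that the condition number is $\kappa=(1+\rho)/(1-\rho)$. If $T\le\kappa/(4a^2)$, every test between $\alpha=(a,0)$ and $\alpha=(0,a)$ errs with probability at least $1/4$ under one of the two.
\end{itemize}
\end{theorem}

\begin{remark}
Let $k\le\sqrt d$, and let $\kappa,M,n$ be at most fixed powers of $d$. Under the conditions of Theorems \ref{thm:ou} and \ref{thm:lower}(i), both bounds are of order $Ls\log d/T$. So the minimax rate for discrete observations and an unknown, arbitrarily correlated noise equals the rate for a continuous record and known independent noise. For bounded $k$ this holds from $T\asymp\log d$ onwards.
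\end{remark}

\begin{remark}
Add the feedback $\alpha_jY_t\,\de t$ to the equation of $X^j$ in \eqref{eq:reg}, with $0<a\le1$. The drift matrix becomes symmetric, with spectrum in $[-2,0]$. After rescaling the state, Theorem \ref{thm:ou} separates the two hypotheses with $T$ of order $a^{-2}\log(2\kappa/a)$, as against $a^{-2}\kappa$ without feedback.
\end{remark}

\section{Groups of correlated variables and exact selection}\label{sec:groups}

The Elastic-Net was designed for variables that come in strongly correlated groups. In that situation Theorem \ref{thm:info} can be localized, which gives entrywise bounds and a polynomial-time method.

Let the coordinates be partitioned into known groups of size at most $g\le d$. Let $\nu\ge1$ satisfy
\begin{equation}\label{eq:vif}
(\Sigma^{-1})_{UU}\preceq\nu\,(\Sigma_{UU})^{-1}\qquad\text{for every group }U .
\end{equation}
Thus $\nu$ is a variance inflation factor between groups. It equals one when different groups have independent noises, however degenerate the noise within each group is.

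Consider the network \eqref{eq:net}. Suppose that the true matrix $A_0$ has at most $k\le d$ non-zero entries per row and that $\|A_0\|_{\max}\le1$. Start from $A^{(0)}=0$. Given $A^{(l)}$, for every union $S=U\cup U'$ of two groups, possibly equal, minimize
\begin{equation}\label{eq:local}
\sum_{i=n}^{2n-1}\Big|\big(X_{t_{i+1}}-X_{t_i}-\Delta\,\phi_0(X_{t_i})\big)_S-\Delta\,Qf(X_{t_i})\Big|^2_{(\hat\Sigma_{SS})^{-1}} .
\end{equation}
The minimum is over the matrices $Q\in\R^{S\times d}$ with at most $k$ non-zero entries per row such that
\[
Q_{SS}=Q_{SS}^\top,\qquad\|Q-A^{(l)}_{S\,\cdot}\|_{\max}\le2^{-l}.
\]
Copy the blocks $U\times U'$ and $U'\times U$ of a minimizer into $A^{(l+1)}$. If no matrix is feasible, leave these blocks unchanged. One step amounts to at most $d^2(2d)^{2gk}$ convex quadratic programs in at most $2gk$ variables.

\begin{theorem}[Exact selection]\label{thm:groups}
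In this model assume A2, \eqref{eq:sampling} and \eqref{eq:vif}. Let $L\ge2\sqrt{gk}$ bound $\sup_x\|\nabla b(x,A_0)\|$, let $Md$ bound $\E|b(X_t,A_0)|^2$ and $\E|f(X_t)|^2$ for $t\le2T$, and let $\Delta\le c_0\gamma/(Lgk)$. Put
\[
\eta:=\frac{C\,gk}{\gamma}\sqrt{\frac{\nu L\Lambda_2}{T}},\qquad\Lambda_2:=\log(d\kappa MT/\delta).
\]
With probability at least $1-\delta$, we have $\|A^{(l)}-A_0\|_{\max}\le2^{-l}$ for every $l\ge0$ with $2^{-l}\ge\eta$.

In particular, suppose that the non-zero entries of $A_0$ have absolute value at least $a$, where $8\eta\le a\le1$, and take $a/8<2^{-l}\le a/4$. Then, on the same event, thresholding $A^{(l)}$ at $a/2$ gives exactly the support and the signs of $A_0$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We obtain failure probabilities of the form $C\delta$. This suffices, since replacing $\delta$ by $\delta/C$ changes only absolute constants. We use three standard facts.
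\begin{itemize}
\item[F1.] A subset of a ball of radius $R$ in $\R^s$ contains an $\varepsilon$-net of itself with at most $(1+2R/\varepsilon)^s$ points.
\item[F2.] Let $\Xi$ be a $d\times n$ matrix of independent standard normal variables, with $n\ge C_0(d+\log(1/\delta))$. With probability at least $1-\delta$, the $d$ singular values of $\Xi/\sqrt n$ lie in $[3/4,5/4]$ \cite[Theorem II.13]{DSz}.
\item[F3.] Let $(x_i)$ be a predictable sequence of vectors and $(\xi_i)$ an adapted sequence, each term standard normal given the past. Let $\lambda>0$ and $V=\lambda I+\sum_ix_ix_i^\top$. With probability at least $1-\delta$, $|\sum_i\xi_ix_i|^2_{V^{-1}}\le2\log(1/\delta)+\log\det(V/\lambda)$ \cite[Theorem 1]{APS}.
\end{itemize}

\begin{lemma}\label{lem:volume}
Let $z\sim N(0,\Gamma)$ with $\Gamma$ positive definite, and let $u$ be a $C^1$ vector field with $\sup\|\nabla u\|<1$. Then
\[
\E\Big[\det\big(I-(\nabla u(z))^2\big)^{1/2}\exp\Big(-\frac12|u(z)|^2_{\Gamma^{-1}}\Big)\Big]\le1 .
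\]
\end{lemma}

\begin{proof}
Since $u$ is a contraction, the maps $z\mapsto z\pm u(z)$ are diffeomorphisms with positive Jacobian determinants. Let $\varphi$ be the density of $z$. Then both functions $q_\pm(z)=\varphi(z\pm u(z))\det(I\pm\nabla u(z))$ integrate to one, so $\int\sqrt{q_+q_-}\le1$. Finally, $\varphi(z+u)\varphi(z-u)=\varphi(z)^2\exp(-|u|^2_{\Gamma^{-1}})$.
\end{proof}

The point of the lemma is that neither its hypothesis nor the determinant involves $\Gamma$.

\begin{proof}[Proof of Theorem \ref{thm:info}]
Consider the first block $[0,2\tau]$. Write $H_a=H_{0,a}$ and $N=N_0$, and let $\cE_0$ be the sum of the terms $i<2m$ of $\cE(v)$. We claim that
\begin{equation}\label{eq:block}
\E\Big[\exp\Big(\frac{\tau^2}{16}\big\{\tr(H_1H_2)-72L\tau N\big\}-\frac12\cE_0\Big)\,\Big|\,\mathcal F_0\Big]\le1 .
\end{equation}

\emph{Step 1: two modes of the noise.} Let $\psi_1(t)=\max\{0,\min(t,\tau-t)\}$ and $\psi_2(t)=\psi_1(t-\tau)$. Put
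\[
\xi_a=\frac1\tau\int_0^{2\tau}\psi_a'(t)\,\de W_t,\qquad\widetilde W_t=W_t-\psi_1(t)\xi_1-\psi_2(t)\xi_2 .
\]
The vectors $\xi_1,\xi_2$ are independent with law $N(0,I/\tau)$. They are uncorrelated with $\widetilde W$, hence independent of $\mathcal F_0$ and $\widetilde W$ jointly. We condition on $\mathcal F_0$ and $\widetilde W$. Then $z=(z_1,z_2):=(\sigma\xi_1,\sigma\xi_2)$ has law $N(0,\Gamma)$ with $\Gamma=\tau^{-1}\diag(\Sigma,\Sigma)$, and
\[
X_t=X_0+\int_0^tb(X_{\pi(u)})\,\de u+\sigma\widetilde W_t+\psi_1(t)z_1+\psi_2(t)z_2 .
\]
So $X_t$ is a $C^1$ function of $z$. For $j=1,2$, the matrix $Y_j(t)=\partial X_t/\partial z_j$ solves
\[
Y_j(t)=\psi_j(t)I+\int_0^t\nabla b(X_{\pi(u)})Y_j(\pi(u))\,\de u .
\]
On $[0,2\tau]$ this gives $\sup\|Y_j\|\le\tau/2+2L\tau\sup\|Y_j\|$, and therefore
\begin{equation}\label{eq:Y}
\|Y_j(t)\|\le\tau,\qquad\|Y_j(t)-\psi_j(t)I\|\le2L\tau^2 .
\end{equation}

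\emph{Step 2: the shift.} Write $X_{a,i}=X_{(a-1)\tau+i\Delta}$ and define
\[
\bar v_a=\frac1m\sum_{i<m}v(X_{a,i}),\qquad u(z)=(\bar v_2,-\bar v_1).
\]
By Jensen's inequality,
\begin{equation}\label{eq:cost}
|u(z)|^2_{\Gamma^{-1}}=\tau\big(|\sigma^{-1}\bar v_1|^2+|\sigma^{-1}\bar v_2|^2\big)\le\cE_0 .
\end{equation}
Let $K=\nabla u(z)$. Up to sign, its four blocks are
\[
\frac{\partial\bar v_a}{\partial z_j}=\frac1m\sum_{i<m}\nabla v(X_{a,i})\,Y_j\big((a-1)\tau+i\Delta\big).
\]
Each has operator norm at most $2L\tau$, so $\|K\|\le4L\tau\le1/4$ for every $z$. Now $\psi_j((a-1)\tau+i\Delta)$ equals $m\tau w_i/4$ if $j=a$ and zero otherwise. Replacing $Y_j$ by $\psi_jI$ thus gives the decomposition
\[
K=K_0+R,\qquad K_0=\frac\tau4\begin{pmatrix}0&H_2\\-H_1&0\end{pmatrix}.
\]
Let $n_a=m^{-1}\sum_i\|\nabla v(X_{a,i})\|_F$, so that $n_1^2+n_2^2\le2N$. Since $w_i\le2/m$, we have $\|H_a\|_F\le2n_a$. By \eqref{eq:Y}, each of the two blocks of $R$ that come from $\bar v_a$ has Frobenius norm at most $2L\tau^2n_a$. Hence
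\[
\|K_0\|_F\le\tau\sqrt{N/2},\qquad\|R\|_F\le4L\tau^2\sqrt N,\qquad\|K\|_F\le\tau\sqrt N .
\]

\emph{Step 3: the determinant.} We expand $\log\det(I-K^2)=-\sum_{j\ge1}\tr(K^{2j})/j$. For the first term,
\[
-\tr(K_0^2)=\frac{\tau^2}8\tr(H_1H_2),\qquad|\tr(K^2)-\tr(K_0^2)|=|\tr(R(K+K_0))|\le8L\tau^3N .
\]
Since $|\tr(K^{2j})|\le\|K\|^{2j-2}\|K\|_F^2$, the terms $j\ge2$ contribute at most $\|K\|^2\|K\|_F^2\le16L^2\tau^4N\le L\tau^3N$ in absolute value. Therefore
\[
\frac12\log\det(I-K^2)\ge\frac{\tau^2}{16}\big\{\tr(H_1H_2)-72L\tau N\big\}.
\]
Together with \eqref{eq:cost} and Lemma \ref{lem:volume}, this proves \eqref{eq:block}.

Every block starts at a grid point, so \eqref{eq:block} applies to block $l$ conditionally on $\mathcal F_{2l\tau}$. Successive conditioning yields \eqref{eq:info}, because the unused terms of $\cE(v)$ are non-negative. Markov's inequality and $J\ge T/(4\tau)$ give \eqref{eq:info2}.
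\end{proof}

The next lemma combines Theorem \ref{thm:info} with the usual covering argument for least squares. In the setting \eqref{eq:general}, define the discretization error
\[
\zeta_i:=\frac1\Delta\int_{t_i}^{t_{i+1}}\big(b(X_{\pi(u)})-b(X_{t_i})\big)\,\de u,\qquad D:=\Delta\sum_{i<n}|\sigma^{-1}\zeta_i|^2 .
\]
For the Euler scheme, $D=0$.

\begin{lemma}\label{lem:ls}
Let $X$, $b$ and $\tau$ be as in Theorem \ref{thm:info}. Let $v_h=\sum_jh_j\phi_j$ for $C^1$ fields with $\sum_j\E\,\cE(\phi_j)\le G$. Let $\cH$ be a deterministic set such that $\sup\|\nabla v_h\|\le2L$ for $h\in\cH$, and let $\cN\subset\cH$ be a finite $\varepsilon$-net with $\varepsilon=\sqrt{\delta/G}$. Let $\Omega$ be an $\mathcal F_0$-measurable matrix such that, for a constant $\omega\ge1$,
\[
0\preceq\Omega\preceq\Sigma^{-1},\qquad|\sigma^{-1}v_h(x)|^2\le\omega\,|v_h(x)|^2_\Omega\quad(h\in\cH,\ x\in\R^d).
\]
Put $\ell(h)=\Delta^{-1}\sum_{i<n}|X_{t_{i+1}}-X_{t_i}-\Delta\,b(X_{t_i})-\Delta\,v_h(X_{t_i})|_\Omega^2$. With probability at least $1-4\delta$, every $h\in\cH$ with $\ell(h)\le\ell(0)$ is within distance $\varepsilon$ of some $\bar h\in\cN$ satisfying
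\[
\cR(v_{\bar h})\le\frac{C\omega}{\tau T}\Big(\log\frac{|\cN|}\delta+D\Big).
\]
\end{lemma}

\begin{proof}
Put $x=\log(|\cN|/\delta)\ge\log2$ and
\[
V(h)=\Delta\sum_{i<n}|v_h(X_{t_i})|^2_\Omega,\qquad Z(h)=\sum_{i<n}v_h(X_{t_i})^\top\Omega\sigma(W_{t_{i+1}}-W_{t_i}).
\]
Since $\Omega\Sigma\Omega\preceq\Omega$, the martingale $Z(h)$ has conditionally Gaussian increments with total conditional variance at most $V(h)$. Write $Z(h)=h^\top\mathbf Z$. Then $\E|\mathbf Z|^2\le G$, and $V(h)\le|h|^2\sum_j\cE(\phi_j)$. By Markov's inequality, with probability at least $1-2\delta$,
\begin{equation}\label{eq:round}
V(h')\le1\quad\text{and}\quad|Z(h')|\le1\qquad\text{whenever }|h'|\le\varepsilon .
\end{equation}
Moreover, $\E\exp(Z(h)/8-V(h)/128)\le1$. By a union bound and \eqref{eq:info2}, with probability at least $1-2\delta$ all $\bar h\in\cN$ satisfy
\begin{equation}\label{eq:onnet}
Z(\bar h)\le\frac{V(\bar h)}{16}+8x,\qquad\cR(v_{\bar h})\le\frac{32}{\tau T}\big(\omega V(\bar h)+2x\big).
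\end{equation}

Assume \eqref{eq:round} and \eqref{eq:onnet}. Let $\ell(h)\le\ell(0)$, and choose $\bar h\in\cN$ with $|h-\bar h|\le\varepsilon$. Then $V(\bar h)\le2V(h)+2$. Expanding the squares in $\ell$ and using the Cauchy--Schwarz inequality,
\[
V(h)\le2Z(h)+2\sqrt{DV(h)}\le\frac{V(\bar h)}8+16x+2+\frac{V(h)}4+4D\le\frac{V(h)}2+16x+3+4D .
\]
Hence $V(\bar h)\le C(x+D)$, and the second inequality in \eqref{eq:onnet} concludes the proof.
\end{proof}

We always apply Lemma \ref{lem:ls} to the second half of the trajectory, so that $\mathcal F_T$ plays the role of $\mathcal F_0$. The conditions on $\Omega$ will hold on an $\mathcal F_T$-event of high probability. Outside that event we replace $\Omega$ by $\Sigma^{-1}$.

\begin{lemma}\label{lem:pilot}
Let $X$ solve \eqref{eq:sde} and write $b=b(\cdot,\alpha_0)$. Assume $\sup\|\nabla b\|\le L$, $\sup_{t\le2T}\E|b(X_t)|^2\le Md$, A2 and \eqref{eq:sampling}. With probability at least $1-3\delta$, we have $\frac14\Sigma\preceq\hat\Sigma\preceq\frac94\Sigma$, and the discretization error of the second half satisfies $D\le1$.
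\end{lemma}

\begin{proof}
We have $\sigma^{-1}\hat\Sigma\sigma^{-\top}=(\Xi/\sqrt n+F)(\Xi/\sqrt n+F)^\top$, where $\Xi$ is as in F2 and $F$ has the columns $T^{-1/2}\sigma^{-1}\int_{t_i}^{t_{i+1}}b(X_u)\,\de u$. Since $\E\|F\|_F^2\le n\Delta^2\kappa Md/T\le c_0\delta$, we have $\|F\|\le1/4$ with probability at least $1-\delta$. With F2, the singular values of $\Xi/\sqrt n+F$ lie in $[1/2,3/2]$, which is the first claim.

Condition \eqref{eq:sampling} and $T\ge1$ imply $\Delta\le1$. So $\E|X_u-X_{t_i}|^2\le2\Delta^2Md+2\Delta d\le4\Delta Md$ for $u\in[t_i,t_{i+1}]$. Therefore $\E D\le4n\Delta^2\kappa L^2Md\le4c_0\delta$, and Markov's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the event of Lemma \ref{lem:pilot}, the matrix $\Omega=\hat\Sigma^{-1}/4$ satisfies $\Sigma^{-1}/9\preceq\Omega\preceq\Sigma^{-1}$. Apply Lemma \ref{lem:ls} with $\cH=\Theta-\alpha_0$, $\omega=9$ and $G=T\kappa pMd$, so that $\varepsilon^2\le1/T$. The set $\Theta$ is contained in at most $p^s$ balls of dimension $s$ and radius $\sqrt{Md}$. By F1 we can take $\log(|\cN|/\delta)\le Cs\Lambda$.

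The vector $h=\tilde\alpha-\alpha_0$ satisfies $\ell(h)\le\ell(0)$. Let $\bar h$ be given by the lemma. On $O_\tau$, assumption A4 and $\sum_iw_i=1$ give $\tr(H_{l,1}H_{l,2})\ge\gamma|\bar h|^2$ and $N_l\le|\bar h|^2$ in every block. Thus
\[
\frac\gamma2|\bar h|^2\le(\gamma-72L\tau)|\bar h|^2\le\cR(v_{\bar h})\le\frac{Cs\Lambda}{\tau T}.
\]
As $|h|^2\le2|\bar h|^2+2/T$, the bound for general $r$ follows. If $r=\infty$, then $O_\tau$ is the sure event. If also $\Delta\le\gamma/(288L)$, the largest window not exceeding $\gamma/(144L)$ is at least $\gamma/(288L)$. This gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:enet}]
The problem separates, and for $\tilde\alpha_j\ne0$,
\[
\hat\alpha_j=\frac{\sgn\tilde\alpha_j}{1+\lambda_2}\Big(|\tilde\alpha_j|-\frac{a^2}{4|\tilde\alpha_j|}\Big)_+ .
\]
So $\hat\alpha_j$ has the sign of $\tilde\alpha_j$ if $|\tilde\alpha_j|>a/2$, and it vanishes otherwise. A wrong sign therefore forces $|\tilde\alpha_j-\alpha_{0,j}|\ge a/2$. This can happen for at most $4|\tilde\alpha-\alpha_0|^2/a^2$ indices.
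\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ou}]
Put
\[
B(A)=\frac{e^{\Delta A}-I}\Delta,\qquad\Sigma_\Delta=\frac1\Delta\int_0^\Delta e^{uA_0}\Sigma e^{uA_0}\,\de u .
\]
Then $\|B(A)\|\le L$ on $\mathcal A_s$ and $(2\kappa)^{-1}I\preceq\Sigma_\Delta\preceq I$. The observations have exactly the law of the Euler scheme \eqref{eq:general} at the grid points, with drift $B(A_0)x$ and diffusion matrix $\Sigma_\Delta^{1/2}$. We may therefore work with that scheme. Note that $\E|X_{t_i}|^2\le|x_0|^2+2Td\le3MTd$.

\emph{Step 1: the covariance.} Write $\mathbf Y=\Delta B(A_0)\mathbf X+\sqrt\Delta\,\Sigma_\Delta^{1/2}\Xi$, with $\Xi$ as in F2, and let $V=(2\kappa)^{-1}I+\mathbf X\mathbf X^\top$. With probability at least $1-\delta$ we have $\|\mathbf X\|_F^2\le3nMTd/\delta$, and then $\log\det(2\kappa V)\le Cd\Lambda_1$ because $T\le n$. Apply F3 to $\Xi^\top y$ for $y$ in a $1/2$-net of the unit sphere with at most $5^d$ points. With probability at least $1-2\delta$,
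\begin{equation}\label{eq:sn}
\|V^{-1/2}\mathbf X\Xi^\top\|^2\le Cd\Lambda_1\le n/8 .
\end{equation}

Assume \eqref{eq:sn} and the event in F2. For a unit vector $y$, put $w=\Sigma_\Delta^{-1/2}y$, $e=\sqrt\Delta\,\Xi^\top y$ and $\beta_0=\Delta B(A_0)w$. Then
\[
\frac9{16}T\le|e|^2\le\frac{25}{16}T,\qquad|\mathbf Xe|^2_{V^{-1}}\le\frac T8,\qquad\frac{|\beta_0|^2}\kappa\le2\Delta^2L^2\le\frac T8 .
\]
The ridge identity reads
\[
T\,w^\top\check\Sigma w=\min_\beta\big\{|e-\mathbf X^\top(\beta-\beta_0)|^2+\kappa^{-1}|\beta|^2\big\}.
\]
The choice $\beta=\beta_0$ bounds this from above by $27T/16$. The inequality $|\beta|^2\ge\frac12|\beta-\beta_0|^2-|\beta_0|^2$ bounds it from below by $|e|^2-|\mathbf Xe|^2_{V^{-1}}-|\beta_0|^2/\kappa\ge5T/16$. Hence $\frac14\Sigma_\Delta\preceq\check\Sigma\preceq\frac94\Sigma_\Delta$.

\emph{Step 2: the drift.} Let $A,A'\in\mathcal A_s$ have orthonormal eigenpairs $(a_i,y_i)$ and $(a'_j,y'_j)$. For any function $\chi$,
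\[
\|\chi(A)-\chi(A')\|_F^2=\sum_{i,j}\big(\chi(a_i)-\chi(a_j')\big)^2(y_i^\top y_j')^2 .
\]
The derivative of $a\mapsto(e^{\Delta a}-1)/\Delta$ lies in $[1/2,1]$ on $[-L,0]$, so
\begin{equation}\label{eq:bilip}
\tfrac12\|A-A'\|_F\le\|B(A)-B(A')\|_F\le\|A-A'\|_F .
\end{equation}
Apply Lemma \ref{lem:ls} to the fields $v_H(x)=Hx$, $H\in\R^{d\times d}$, with
\[
\cH=B(\mathcal A_s)-B(A_0),\qquad\Omega=\check\Sigma^{-1}/4,\qquad\omega=9,\qquad G=6\kappa MT^2d^2 .
\]
Here $D=0$. On $\mathcal A_s$ we have $\|A\|_F\le L\sqrt d\le n\sqrt d$, so F1 and \eqref{eq:bilip} give a net with $\log(|\cN|/\delta)\le Cs\Lambda_1$. Choose a window between $1/(288L)$ and $1/(144L)$. Every $\bar H\in\cH$ is symmetric, hence $\cR(v_{\bar H})\ge\frac12\|\bar H\|_F^2$. The lemma gives $\|B(\check A)-B(A_0)\|_F^2\le CLs\Lambda_1/T$, and \eqref{eq:bilip} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
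(i) Let $\Pi$ be a $k\times k$ array of independent uniform $q\times q$ permutation matrices. It has $N=k^2q=kd/2$ entries equal to one, and $\|\Pi\|\le k$. Put
\[
A=-\frac L2I+\theta\begin{pmatrix}0&\Pi\\\Pi^\top&0\end{pmatrix},\qquad\theta=\sqrt{\frac{L\log q}{64T}}.
\]
The condition on $T$ gives $\theta k\le L/4$. So $A\in\mathcal A_s$, $A\preceq-LI/4$ and $\E_AX_tX_t^\top\preceq2I/L$. Let $P_*$ be the law of the path for the drift matrix $-LI/2$. By Girsanov's theorem,
\[
\mathrm{KL}(P_A\,\|\,P_*)=\frac12\int_0^{2T}\E_A\big|(A+LI/2)X_t\big|^2\,\de t\le\frac{4TN\theta^2}L=\frac{N\log q}{16}.
\]

Let $\mathcal S$ be the event $\|\hat A-A\|_F^2\le N\theta^2/8$. Let $\hat E$ be the set of positions in the upper right block where $\hat A$ exceeds $\theta/2$. On $\mathcal S$, this set differs from the support of $\Pi$ in at most $N/2$ positions. So $|\hat E|\le3N/2$, and $\hat E$ contains at least $N/2$ ones of $\Pi$.

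A uniform permutation matrix has ones at $j$ given positions with probability at most $(q-j)!/q!\le(e/q)^j$, and by independence the bound $(e/q)^j$ holds for $\Pi$. Let $P$ be the joint law of $\Pi$ and the path. Let $P'$ be the law under which the path follows $P_*$ independently of $\Pi$. Summing over the subsets of $\hat E$,
\[
P'(\mathcal S)\le2^{3N/2}(e/q)^{N/2}\le q^{-N/4}.
\]
The data processing inequality now gives
\[
P(\mathcal S)\le\frac{\mathrm{KL}(P\,\|\,P')+\log2}{\log(1/P'(\mathcal S))}\le\frac12 .
\]
It remains to note that $N\theta^2/8\ge Ls\log q/(2048\,T)$.

(ii) Under both hypotheses $\E(X^1_t-X^2_t)^2\le1-\rho$. The Kullback--Leibler divergence between the two laws is therefore at most $a^2T(1-\rho)\le(1+\rho)/4\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So the two error probabilities add up to at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups}]
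We work on the event of Lemma \ref{lem:pilot}. Let $\tau_0=\gamma/(40000\,Lgk)$ and choose a window $\tau\in[\tau_0/2,\tau_0]$, which exists if $c_0$ is small.

Fix $S=U\cup U'$. Let $\cH_S$ be the set of $d\times d$ matrices $H$ such that the rows outside $S$ vanish, $H_{SS}$ is symmetric, each row has at most $2k$ non-zero entries, and $\|H\|_{\max}\le2$. Put $v_H=Hf$. Then $\|\nabla v_H\|_F\le\|H\|_F\le4\sqrt{gk}\le2L$. In the sum \eqref{eq:nettrace} only the terms with $i,j\in S$ survive, so
\begin{equation}\label{eq:localR}
\cR(v_H)\ge\gamma\|H_{SS}\|_F^2-72L\tau\|H\|_F^2 .
\end{equation}

Let $\Omega$ be the matrix $\frac14(\hat\Sigma_{SS})^{-1}$ padded with zeros. For all $y$ we have $|y|_\Omega^2\le y_S^\top(\Sigma_{SS})^{-1}y_S\le|y|^2_{\Sigma^{-1}}$. Now let $y$ be supported on $S$, with $U\ne U'$. By \eqref{eq:vif} and $\Sigma_{SS}\preceq2\diag(\Sigma_{UU},\Sigma_{U'U'})$,
\[
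|y|^2_{\Sigma^{-1}}\le2\nu\Big(|y_U|^2_{(\Sigma_{UU})^{-1}}+|y_{U'}|^2_{(\Sigma_{U'U'})^{-1}}\Big)\le4\nu\,|y_S|^2_{(\Sigma_{SS})^{-1}}\le36\nu\,|y|^2_\Omega .
\]
For $U=U'$ the same final bound follows directly from \eqref{eq:vif}.

Apply Lemma \ref{lem:ls} to each of the at most $d^2$ sets $S$, with $\omega=36\nu$, $G=T\kappa Md^2$ and $\delta/d^2$ in place of $\delta$. The matrices of $\cH_S$ have at most $(2d)^{4gk}$ possible supports, each of size at most $4gk$. By F1 the logarithmic term in the lemma is at most $Cgk\Lambda_2$. We use \eqref{eq:localR} for $\bar H$, together with $\|H-\bar H\|_F^2\le1/T$. It follows that, with probability at least $1-C\delta$, for every $S$ and every $H\in\cH_S$ with $\ell(H)\le\ell(0)$,
\begin{equation}\label{eq:contract}
\|H_{SS}\|_F^2\le\frac{288L\tau}\gamma\|H\|_F^2+\frac{C\nu gk\Lambda_2}{\gamma\tau T}\le\frac{\|H\|_F^2}{128\,gk}+\frac{\eta^2}2 ,
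\end{equation}
provided that the constant in $\eta$ is large enough.

On this event we argue by induction on $l$. The claim holds for $l=0$. Suppose that it holds for $l$ and that $2^{-(l+1)}\ge\eta$. Then the rows $S$ of $A_0$ are feasible in \eqref{eq:local}. Let $H$ be the difference between the chosen minimizer and these rows, padded with zeros. It satisfies $\ell(H)\le\ell(0)$ and $\|H\|_{\max}\le2\cdot2^{-l}$. Hence $H\in\cH_S$ and $\|H\|_F^2\le16gk\,4^{-l}$. By \eqref{eq:contract},
\[
\|H_{SS}\|_F^2\le\frac{4^{-l}}8+\frac{4^{-l}}8=4^{-(l+1)} .
\]
Every entry of $A^{(l+1)}-A_0$ is an entry of one of the blocks $H_{SS}$, so the induction is complete. The statement on thresholding follows because the entrywise error is at most $a/4$.
\end{proof}

\end{document}
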